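\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\eps}{\varepsilon}

\title{The Runge phenomenon for analytically warped lattices\\ on the simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On an interval, an analytic change of variable turns equispaced nodes into well-conditioned ones. The explicit nodes used for triangular and tetrahedral finite elements imitate this by warping the equispaced lattice. We prove that no analytic warp succeeds on a simplex of dimension $d\geq 2$. If unisolvent nodes form a uniformly analytic deformation of a periodic pattern on even one open set, then the Lebesgue constant and the mass-weighted condition number of the Bernstein--Vandermonde matrix grow exponentially with the degree $n$. If in addition the nodes do not crowd together, the interpolants of some analytic function diverge. This covers the recursive, Blyth--Pozrikidis, and triangular warp-and-blend nodes. For piecewise analytic lattices, the critical oversampling factor is the reciprocal of the best lattice sphere-packing density. Deformations of class $C^r$ force growth at least $cn^{r-1}$, and $n^{O(r)}$ is attainable if a vanishing fraction of lattice sites may be left vacant and a thin boundary layer may be modified.
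\end{abstract}

\section{Introduction}

Given $N_n=\binom{n+d}{d}$ nodes in a $d$-simplex, interpolation by polynomials of total degree $n$ amounts to solving a linear system with the Bernstein--Vandermonde matrix. Allen and Kirby \cite{AK} measured this matrix in a norm weighted by the mass matrix, which removes the effect of the basis and leaves only that of the nodes. They also obtained a block $LU$ factorization for the equispaced lattice. Equispaced nodes are exponentially ill-conditioned even in the weighted norm, and so it is natural to keep the lattice and move its points.

This works on the interval, where it produces the Chebyshev nodes. It also works on the square: the Padua points are an analytic image of a lattice, and their Lebesgue constants are $O(\log^2n)$ \cite{Padua}. Warps for the simplex have been proposed by Blyth, Luo, and Pozrikidis \cite{BP,LP}, Warburton \cite{War}, Isaac \cite{Isaac}, and Bos, Ma'u, and Waldron \cite{BMW}. Isaac observed that numerically optimized nodes on the triangle lose their lattice structure at degree $10$, and he suggested that no family retaining it can have slowly growing Lebesgue constants \cite[\S3.2]{Isaac}. He also left open whether his interpolants converge for all analytic functions, a case of a question in \cite{BBCL}.

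The known obstruction concerns density. By a theorem of Berman, Boucksom, and Witt Nystr\"om \cite{BBWN}, nodes with subexponential Lebesgue constants are distributed according to the equilibrium measure. This can rule out an individual warp. It does not rule out warping, since there are analytic warps with exactly the right density.

In this paper, we show that for $d\geq2$ periodicity is itself an obstruction. If the nodes are a uniformly analytic deformation of a periodic pattern on some open set, then a fixed proportion of the singular values of the weighted Bernstein--Vandermonde matrix are exponentially small (Theorem~\ref{thm:main}). Altering $o(N_n)$ nodes does not help. Under a mild condition on crowding, interpolation diverges for some function analytic near the simplex (Theorem~\ref{thm:runge}). Section~\ref{sec:explicit} verifies the hypotheses for explicit families.

We then determine how far the hypotheses can be relaxed. Piecewise analytic lattices with $\sigma N_n$ points remain exponentially unstable when $\sigma<1/\delta_d$, where $\delta_d$ is the greatest density of a lattice packing of balls in $\R^d$. They can be uniformly stable when $\sigma>1/\delta_d$ (Theorem~\ref{thm:threshold}). For deformations of class $C^r$ with $o(N_n)$ vacancies, the best possible growth of the Lebesgue constant lies between $cn^{r-1}$ and $n^{C_dr}$ (Theorems~\ref{thm:main} and~\ref{thm:converse}). In this class, polynomial growth is therefore possible for each finite $r$ and impossible for $C^\infty$ deformations.

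The mechanism is aliasing. Near an interior point, polynomials behave like functions with spectrum in a ball, and translates of a ball cannot cover space evenly. For band-limited functions on $\R^d$, the link between lattice sampling and sphere packing is due to Petersen and Middleton \cite{PM}. Our task is to realize aliasing with exponential accuracy, by polynomials and on a curved lattice. The conclusion is in the spirit of the impossibility theorem for equispaced nodes in one variable \cite{PTK}.

\section{Warped lattices}

\subsection{Notation and Preliminaries}

Let $S_d\subset\R^d$ be a simplex of diameter at most $1$, with barycentric coordinates $\bfb_0,\dots,\bfb_d$. Let $\PP_n$ be the complex polynomials of degree at most $n$, and let $\|\cdot\|$ be the maximum norm on $S_d$. An \emph{array} is a sequence of finite sets $X_n\subset S_d$ with $|X_n|=O(n^d)$. All statements about arrays refer to sufficiently large $n$. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

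Define
\[
\Lambda_n=\sup_{0\neq p\in\PP_n}\frac{\|p\|}{\max_{X_n}|p|}\in[1,\infty].
\]
Real polynomials give the same supremum. If $X_n$ is unisolvent, then $\Lambda_n$ is the Lebesgue constant, that is, the norm of the interpolation operator $I_n$. In general, any reconstruction from samples on $X_n$ that reproduces $\PP_n$ can amplify errors by the factor $\Lambda_n$.

Let $V^n$ be the matrix of values on $X_n$ of the Bernstein polynomials of degree $n$, and let $M^n$ be their $L^2(S_d)$ mass matrix. As in \cite{AK}, $\kappa_{M^n\to2}(V^n)$ is the ratio of the largest to the smallest of the $N_n$ singular values of $V^n(M^n)^{-1/2}$.

We identify $x\in S_d$ with the point
\[
\omega=\big(\sqrt{\bfb_0(x)},\dots,\sqrt{\bfb_d(x)}\big)
\]
in the positive orthant of the unit sphere $\mathbb S^d$. Then $\PP_n$ consists of the spherical polynomials of degree at most $2n$ that are even in every coordinate. Gradients and differentials are taken in the spherical metric, so Bernstein's inequality on great circles reads
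\begin{equation}\label{eq:bern}
|\nabla p|\leq 2n\|p\|,\qquad p\in\PP_n.
\end{equation}
Let $\mu$ be the normalized surface measure on the orthant. It is the equilibrium measure of $S_d$.

We use three more standard inequalities. First, Markov's inequality gives
\begin{equation}\label{eq:nik}
\|p\|\leq Cn^d\|p\|_{L^2(S_d)}\leq C'n^d\|p\|_{L^2(\mu)},\qquad p\in\PP_n.
\end{equation}
Second, the Remez inequality \cite{BG} states that
\begin{equation}\label{eq:remez}
\|p\|\leq\big(4d\,|S_d|/|G|\big)^{\deg p}\sup_G|p|
\end{equation}
whenever $G\subset S_d$ has positive volume $|G|$. Third, by the Bernstein--Walsh inequality \cite{Klimek}, for each $\eps>0$ there is a complex neighborhood of $S_d$ on which every polynomial satisfies
\begin{equation}\label{eq:bw}
|p|\leq e^{\eps\deg p}\|p\|.
\end{equation}

Finally, let $T_m$ be the Chebyshev polynomial. For odd $m$, the even polynomial $\Psi_{m,r}(s)=(T_m(s)/(ms))^{2r}$ satisfies
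\begin{equation}\label{eq:peak}
\Psi_{m,r}(0)=1,\qquad 0\leq\Psi_{m,r}(s)\leq\min\{1,|ms|^{-2r}\}\quad(|s|\leq1),
\end{equation}
and $\Psi_{m,r}(s)\geq1/2$ when $|ms|$ is small enough in terms of $r$.

\subsection{Crystalline Arrays}

\begin{definition}
Let $U$ be a nonempty open subset of the interior of $S_d$. An array is \emph{crystalline on $U$} if there are a nonempty finite set $A\subset[0,1)^d$ and maps $u_n:U\to\R^d$, converging in $C^1(U)$ to a diffeomorphism $u$ onto an open set, such that $X_n\cap U$ differs by $o(n^d)$ points from
\[
Y_n=\{x\in U:\ nu_n(x)\in A+\Z^d\}.
\]
It is a \emph{lattice} on $U$ if $|A|=1$. It is \emph{analytic} if the $u_n$ extend holomorphically to a fixed complex neighborhood of $U$ and converge uniformly there. It is \emph{of class $C^r$}, for an integer $r\geq2$, if the $u_n$ are bounded in $C^r(U)$ and $X_n\cap U\subset Y_n$.
\end{definition}

Thus an analytic array may have $o(n^d)$ arbitrary defects, while an array of class $C^r$ may have only vacancies in $U$.

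The wave $\exp(2\pi i\,\xi\cdot nu)$ is compatible with \eqref{eq:bern} at $x$ exactly when $\xi$ lies in the ellipsoid
\[
E_x=\{\xi\in\R^d:\ \pi|Du(x)^T\xi|\leq1\}.
\]
Let $\mathbb B^d$ be the unit ball. The orthant has measure $|\mathbb S^d|/2^{d+1}=\pi^d/(d!\,|\mathbb B^d|)$, and $N_n\sim n^d/d!$. Since $Y_n$ has asymptotically $n^d|A||\det Du|$ points per unit measure, the measures
\[
\nu_n=\frac1{N_n}\sum_{x\in X_n}\delta_x
\]
converge on $U$ to $\varrho\,d\mu$, where
\begin{equation}\label{eq:rho}
\varrho(x)=|A|/|E_x|.
\end{equation}

The next lemma uses Blichfeldt's averaging argument \cite{Bl}.

\begin{lemma}\label{lem:alias}
Let $d\geq2$ and $x^*\in U$, and suppose that
\begin{equation}\label{eq:hyp}
\varrho(x^*)\leq1,\qquad\text{or}\qquad |A|=1\ \text{ and }\ \varrho(x^*)<1/\delta_d.
\end{equation}
Then there is a finite sum $t(y)=\sum_lc_le^{2\pi i\xi_l\cdot y}$, with all $\xi_l$ in the interior of $E_{x^*}$, such that $t$ vanishes on $A+\Z^d$, $|t|$ is $\Z^d$-periodic, and $\max|t|=1$.
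\end{lemma}

\begin{proof}
Let $m(\xi)$ be the number of points of $\xi+\Z^d$ in the interior of $E=E_{x^*}$. The mean of $m$ over the unit cube is $|E|$.

In the first case, $|E|\geq|A|$. The boundaries of two distinct translates of $E$ meet inside a hyperplane. Since $d\geq2$, some point of $\partial E$ lies on the boundary of no other integer translate, and $m$ jumps by one across $\partial E$ near that point. Hence $m$ is not almost everywhere constant, and $m>|A|$ somewhere. In the second case, $|E|>\delta_d$, so the integer translates of $E$ do not form a packing, and again $m>|A|$ somewhere.

Take $|A|+1$ distinct interior points $\xi_l$ that are congruent modulo $\Z^d$, and choose a nonzero vector $(c_l)$ for which $t=0$ on $A$. The claims follow after normalization, because $t(y+\alpha)=e^{2\pi i\xi_0\cdot\alpha}t(y)$ for $\alpha\in\Z^d$.
\end{proof}

\section{Polynomials that are small at the nodes}

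We say that subspaces $W_n\subset\PP_n$ are \emph{hidden in} an open set $U$ if there are $c>0$ and a compact set $D\subset U$ such that $\dim W_n\geq cn^d$ and
\begin{equation}\label{eq:hidden}
|p(x)|\leq e^{-cn}\|p\|\qquad\text{for all } p\in W_n \text{ and } x\in X_n\cup(S_d\setminus D).
\end{equation}
We construct such spaces in two situations.

\subsection{Incorrect Density}

The first construction is Landau's eigenvalue count \cite{Landau}, used on the sphere by Marzo \cite{Marzo}, followed by a cutoff.

\begin{lemma}\label{lem:density}
Let $d\geq1$. Suppose that along a sequence of degrees, $\nu_n$ converges weakly to a probability measure $\nu\neq\mu$. Then along this sequence there are spaces hidden in a ball $U$ whose elements vanish on $X_n\cap U$.
\end{lemma}

\begin{proof}
By the Vitali covering theorem, some Euclidean ball $U=B_R$ in the interior of $S_d$ has $\nu(\overline U)<\mu(U)$, for otherwise $\nu\geq\mu$. Let $x^*$ be its center and put $h(x)=|x-x^*|^2$. Choose $R_1<R_2<R_3<R$ and $\eps>0$ with
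\[
\nu(\overline U)<(1-2\eps)^d\mu(B_{R_1}),
\]
and let $m=\lfloor(1-2\eps)n\rfloor$. Write $\Pi_f$ for the compression to $\PP_m$ of multiplication by $f$ in $L^2(\mu)$.

Let $Z(\omega\cdot\omega')$ be the reproducing kernel for the spherical harmonics of even degrees up to $2m$. Then $|Z|\leq Z(1)$, and $Z(s)/Z(1)\to0$ for $|s|<1$. On the diagonal, the kernel of $\PP_m$ is the average of $Z(\omega\cdot\gamma\omega)$ over the sign changes $\gamma$. After division by $N_m$, it therefore tends boundedly to a constant in the interior, and the constant is $1$ by integration. Hence
\[
N_m^{-1}\operatorname{tr}\Pi_f\to\int f\,d\mu
\]
for continuous $f$. The operator $\Pi_h^j-\Pi_{h^j}$ has norm at most $2$ and vanishes on $\PP_{m-2j}$, so its trace is $o(N_m)$. By convergence of moments, $\Pi_h$ has at least $(\mu(B_{R_1})-o(1))N_m$ eigenvalues below $R_1^2$.

In the span of their eigenvectors, the polynomials $g$ vanishing on $X_n\cap U$ form a space of dimension at least $cn^d$. If such a $g$ has unit norm in $L^2(\mu)$, then $\int h|g|^2d\mu\leq R_1^2$, and so $\int_{B_{R_2}}|g|^2d\mu\geq1-R_1^2/R_2^2$. Thus $p=g(1-h)^{\lfloor\eps n\rfloor}\in\PP_n$ satisfies
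\[
\|p\|\geq c(1-R_2^2)^{\eps n},\qquad |p|\leq Cn^d(1-R_3^2)^{\eps n}\quad\text{off } B_{R_3},
\]
where we used \eqref{eq:nik}. These polynomials $p$ form the required spaces.
\end{proof}

\subsection{Aliasing}

Now suppose that the array is crystalline on $U$ and that \eqref{eq:hyp} holds. The function $t(nu_n(x))$ vanishes on $Y_n$. We approximate it by polynomials, one term at a time.

Let $\omega^*$ correspond to $x^*$, and let $z$ be the orthogonal projection of $\omega$ onto the tangent space at $\omega^*$. Near $\omega^*$, we have $\omega=\sqrt{1-z\cdot z}\,\omega^*+z$. Fix $l$, and put $\phi_n=2\pi\xi_l\cdot u_n$. Since $\xi_l$ is interior to $E_{x^*}$, there is $\eta>0$, which we take independent of $l$, such that
\[
\nabla\phi_n(\omega^*)=a_nv_n,\qquad |v_n|=1,\qquad 0\leq a_n\leq2-4\eta.
\]
The spherical polynomial
\[
H_n(\omega)=e^{in\phi_n(\omega^*)}\big(\omega\cdot(\omega^*+iv_n)\big)^{\lfloor na_n\rfloor}
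\]
has degree at most $(2-4\eta)n$ and modulus at most $1$. Since
\[
\log\big(\sqrt{1-z\cdot z}+iv_n\cdot z\big)=iv_n\cdot z+O(|z|^2),
\]
in a fixed neighborhood of $\omega^*$ we have
\begin{equation}\label{eq:factor}
e^{in\phi_n}=H_n\,e^{R_n(z)},\qquad |R_n(z)|\leq|z|+Cn|z|^2.
\end{equation}
In the analytic case, $R_n$ is holomorphic and the bound holds in a fixed complex ball. In the $C^r$ case, $R_n$ has $C^r$ norm $O(n)$.

\begin{lemma}\label{lem:analytic}
If $d\geq2$, the array is analytic and crystalline on $U$, and \eqref{eq:hyp} holds, then there are spaces hidden in any prescribed neighborhood of $x^*$.
\end{lemma}

\begin{proof}
Let $\rho>0$ be small, and let $D$ be the closed cap of radius $\rho/2$ about $\omega^*$. On the complex ball $|z|\leq\rho$ we have $|e^{R_n}|\leq B=e^{1+Cn\rho^2}$. By Cauchy's estimate, the homogeneous part of $e^{R_n}$ of degree $j$ is bounded by $B(|z|/\rho)^j$. Its Taylor polynomial $Q_n$ of degree $k=\lfloor\rho^{3/2}n\rfloor$ therefore satisfies
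\[
|e^{R_n}-Q_n|\leq B2^{-k}\quad\text{on }D,\qquad |Q_n|\leq2B\rho^{-k}\quad\text{on }\mathbb S^d.
\]
To suppress the growth off $D$, let $m=\lfloor\eta n\rfloor$ and
\[
\chi_n(\omega)=\frac{T_m(\omega\cdot\omega^*+1-\cos(\rho/2))}{T_m(2-\cos(\rho/2))}.
\]
Then $|\chi_n|\leq1$ on $\mathbb S^d$, and $|\chi_n|\leq2e^{-\eta n\rho/5}$ off $D$. Fix $\rho$ so small that $D$ lies in $U$ and in the prescribed neighborhood, and that
\[
\rho^{3/2}\leq\eta,\qquad C\rho^2<\rho^{3/2}\log2,\qquad C\rho^2+\rho^{3/2}\log(1/\rho)<\eta\rho/5 .
\]
Restoring the index $l$, put
\begin{equation}\label{eq:P}
P_n=\chi_n\sum_lc_lH_{n,l}Q_{n,l}.
\end{equation}
Its degree is at most $(2-2\eta)n$. For some $c_0>0$, it equals $\chi_nt(nu_n)+O(e^{-c_0n})$ on $D$ and is $O(e^{-c_0n})$ elsewhere on the sphere. Summing $P_n$ over all sign changes gives $p_n\in\PP_{\lfloor(1-\eta)n\rfloor}$ with the same two estimates on the orthant, because the reflected caps do not meet the orthant. In particular,
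\[
|p_n|\leq Ce^{-c_0n}\quad\text{on } Y_n\cup(S_d\setminus D).
\]

On a sufficiently small fixed cap about $\omega^*$, we have $\chi_n\geq e^{-c_0n/4}$ and the $u_n$ are uniformly bi-Lipschitz. The set $\{|t|>1/2\}$ is open, nonempty, and periodic. Hence $|p_n|\geq e^{-c_0n/3}$ on a set whose volume is bounded below. If $\eps\in(0,\eta)$ is small enough, then \eqref{eq:remez} gives
\[
\|p_ng\|\geq e^{-c_0n/2}\|g\|\qquad\text{for all } g\in\PP_{\lfloor\eps n\rfloor}.
\]
Let $W_n$ consist of the products $p_ng$ that vanish at the $o(n^d)$ points of $(X_n\cap U)\setminus Y_n$. Then $\dim W_n\geq cn^d$, and \eqref{eq:hidden} holds.
\end{proof}

\begin{lemma}\label{lem:smooth}
If $d\geq2$, the array is crystalline of class $C^r$ on $U$, and \eqref{eq:hyp} holds, then $\Lambda_n\geq cn^{r-1}$.
\end{lemma}

\begin{proof}
Let $\widetilde R_n$ be the Taylor polynomial of $R_n$ of degree $r-1$, and put
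\[
Q_n=\sum_{j=0}^{r-2}\widetilde R_n^{\,j}/j!,\qquad w=1+n|\omega-\omega^*|.
\]
By \eqref{eq:factor}, $|\widetilde R_n|\leq Cw^2/n$ on the sphere, and $|R_n-\widetilde R_n|\leq Cn|z|^r$ near $\omega^*$. It follows that
\[
|e^{R_n}-Q_n|\leq Cn^{1-r}w^{2r}\ \text{ if } w^2\leq n,\qquad |Q_n|\leq Cn^{1-r}w^{2r}\ \text{ if } w^2>n.
\]
Let $\chi_n=\Psi_{m,r}(|\omega-\omega^*|/2)$, where $m\sim\eps n$ is odd. This is a spherical polynomial of degree at most $\eta n$ if $\eps$ is small, and $|\chi_n|\leq Cw^{-2r}$ by \eqref{eq:peak}.

Form \eqref{eq:P} and sum over the sign changes. The resulting $p_n\in\PP_n$ equals $\chi_nt(nu_n)+O(n^{1-r})$ where $w^2\leq n$, and it is $O(n^{1-r})$ elsewhere on the orthant. Thus $p_n=O(n^{1-r})$ on $X_n$. Within distance $C/n$ of $\omega^*$, with $C$ independent of $\eps$, there is a point where $|t(nu_n)|=1$. For small $\eps$ we have $\chi_n\geq1/2$ there, and so $\|p_n\|\geq1/4$.
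\end{proof}

\section{Conditioning and convergence}

The two constructions complement each other. Where the nodes are crystalline, they must exceed the equilibrium density to avoid aliasing, and then too few are left for some other region.

\begin{theorem}\label{thm:main}
Let $d\geq2$, and let $(X_n)$ be an array with $|X_n|/N_n\to1$ that is crystalline on some open set $U$.
\begin{enumerate}
\item[(a)] If it is analytic, then for some $c>0$ and all large $n$, at least $cN_n$ singular values of $V^n(M^n)^{-1/2}$ are at most $e^{-cn}$, and
\[
\kappa_{M^n\to2}(V^n)\geq e^{cn},\qquad \Lambda_n\geq e^{cn}.
\]
\item[(b)] If it is of class $C^r$, then $\Lambda_n\geq cn^{r-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first note that hidden spaces give all the conclusions. The bound on $\Lambda_n$ is immediate from \eqref{eq:hidden}. By \eqref{eq:nik}, every $p\in W_n$ satisfies
\[
\Big(\sum_{x\in X_n}|p(x)|^2\Big)^{1/2}\leq Cn^{3d/2}e^{-cn}\|p\|_{L^2(S_d)},
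\]
so the min--max principle gives $\dim W_n$ exponentially small singular values. The constant polynomial shows that the largest singular value is bounded below.

If $\varrho(x^*)\leq1$ for some $x^*\in U$, we apply Lemma~\ref{lem:analytic} or Lemma~\ref{lem:smooth}. Otherwise $\varrho>1$ on $U$, and no subsequence of $\nu_n$ converges to $\mu$. Suppose that the conclusion of (a) fails. Then there are degrees $n_1<n_2<\cdots$ such that it fails at $n_k$ with $c=1/k$. Along a subsequence, $\nu_{n_k}$ converges to a probability measure other than $\mu$, and Lemma~\ref{lem:density} gives a contradiction. Thus in this case the conclusion of (a), and hence that of (b), holds.
\end{proof}

Fekete points have $\Lambda_n\leq N_n$, and so we have the following.

\begin{corollary}
For $d\geq2$, Fekete points of $S_d$ are not crystalline of class $C^{d+2}$ on any open set.
\end{corollary}

Large Lebesgue constants do not by themselves imply divergence for analytic functions, since they can be caused by nearly coincident nodes. We call an array \emph{uncrowded} if for every $\eps>0$ there is $J$ such that, after at most $\eps n^d$ nodes are deleted, no Euclidean ball of radius $1/n$ contains more than $J$ nodes.

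\begin{theorem}\label{thm:runge}
Let $d\geq2$, and let $(X_n)$ be unisolvent, uncrowded, and analytic and crystalline on some open set. Then there is a real function $f$, analytic in a neighborhood of $S_d$, such that
\[
\limsup_{n\to\infty}\|f-I_nf\|^{1/n}>1.
\]
\end{theorem}

\begin{proof}
Consider first a set $Y\subset S_d$ whose points are at least $c/n$ apart. If $m$ is odd and $m/n$ is about a sufficiently large constant, then by \eqref{eq:peak} the symmetric matrix $[\Psi_{m,d}(|y-y'|)]_{y,y'\in Y}$ is within $1/2$ of the identity in the $\infty$-norm. Inverting it and multiplying by $(1-|x-y|^2)^n$, we obtain polynomials $\ell^Y_y$ of degree $O(n)$ with
\begin{equation}\label{eq:cardinal}
\ell^Y_y(y')=\delta_{yy'}\quad(y'\in Y),\qquad |\ell^Y_y(x)|\leq2(1-|x-y|^2)^n\quad(x\in S_d).
\end{equation}

By the proof of Theorem~\ref{thm:main}, along some sequence of degrees there are spaces $W_n$ hidden in a ball $U$. If they come from Lemma~\ref{lem:density}, let $Y^0$ and $Z_n$ be empty. If they come from Lemma~\ref{lem:analytic}, take $U$ so small that the $u_n$ are uniformly bi-Lipschitz on it, and let
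\[
Y^0=X_n\cap Y_n\cap U,\qquad Z_n=(X_n\cap U)\setminus Y^0.
\]
Then $Y^0$ is $c/n$-separated and $|Z_n|=o(n^d)$. Since the array is uncrowded, we can enlarge $Z_n$, keeping $|Z_n|<\dim W_n$, so that the remaining nodes outside $U$ split into $1/n$-separated sets $Y^1,\dots,Y^J$, with $J$ independent of $n$. For $p\in W_n$, define
\[
G(p)=\Big(p-\sum_{y\in Y^0}p(y)\ell^{Y^0}_y\Big)\prod_{j=1}^J\Big(1-\sum_{y\in Y^j}\ell^{Y^j}_y\Big).
\]
This polynomial vanishes on $X_n\setminus Z_n$ and is linear in $p$. We can therefore choose $p\in W_n$ with $\|p\|=1$ and $G(p)=0$ on all of $X_n$. Then $q=p-G(p)$ has degree $O(n)$, and $I_nq=p$.

By \eqref{eq:hidden} and \eqref{eq:cardinal}, the first factor of $G(p)$ is exponentially close to $p$ on $S_d$. The product over $j$ is exponentially close to $1$ on $D$. Off $D$ it is $O(n^{dJ})$, and there $p$ is exponentially small. Hence $\|q\|\leq e^{-c_1n}$ for some $c_1>0$.

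By \eqref{eq:bw}, $|q|\leq e^{-c_1n/2}$ on a fixed complex neighborhood $\mathcal O$ of $S_d$. Along our sequence, the norm of $I_n:H^\infty(\mathcal O)\to C(S_d)$ is thus at least $e^{c_1n/2}$. The uniform boundedness principle gives $f\in H^\infty(\mathcal O)$ for which $e^{-c_1n/4}\|I_nf\|$ is unbounded. The real or the imaginary part of $f$ on $\R^d$ has the same property.
\end{proof}

\section{Recovering stability}

We now show that stability can be recovered by adding nodes or by giving up smoothness. We use the Fourier transform $\widehat F(\xi)=\int F(y)e^{-2\pi i\xi\cdot y}dy$.

\begin{lemma}\label{lem:local}
Let $u$ be a smooth chart on an open subset of the interior of $S_d$, and let $\zeta$ be a smooth function with compact support in its image. Let $E$ be a closed ellipsoid whose interior contains $E_x$ whenever $u(x)\in\operatorname{supp}\zeta$. For $p\in\PP_n$ with $\|p\|=1$, put
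\[
F(y)=\zeta(y/n)\,p(u^{-1}(y/n)).
\]
Then $F=F^0+F^1$, where $F^0\in L^2(\R^d)$ has spectrum in $E$ and $\|F^1\|_{H^d(\R^d)}\leq C_kn^{-k}$ for every $k$.
\end{lemma}

\begin{proof}
Let $\xi\notin E$ and $\phi=2\pi n\,\xi\cdot u$. Then $\widehat F(\xi)=n^d\int_{\mathbb S^d}p\,a\,e^{-i\phi}$ for a fixed smooth function $a$. On its support, $|\nabla\phi|\geq(2+c)n$ and $|\nabla\phi|$ is comparable to $n|\xi|$. Expand $p$ into at most $2n+1$ spherical harmonics, with eigenvalues $\lambda\leq2n(2n+d-1)$. For each of them,
\[
ae^{-i\phi}=(-\Delta-\lambda)\frac{ae^{-i\phi}}{|\nabla\phi|^2-\lambda}+a_1e^{-i\phi},
\]
where $a_1$ and all its derivatives are $O(1/(n|\xi|))$. The first term integrates to zero against the harmonic. Iterating gives $|\widehat F(\xi)|\leq C_k(n|\xi|)^{-k}$ for all large $k$. We take $\widehat{F^0}=\widehat F\,\mathbf 1_E$.
\end{proof}

By Sobolev embedding, the same bound holds for the maximum of $|F^1|$ and for its $\ell^2$ norm on any $1/2$-separated set.

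\subsection{Oversampling}

An array is a \emph{piecewise analytic lattice} if it is an analytic lattice on a neighborhood of almost every point of $S_d$.

\begin{theorem}\label{thm:threshold}
Let $d\geq2$.
\begin{enumerate}
\item[(a)] Every piecewise analytic lattice with $\limsup|X_n|/N_n<1/\delta_d$ satisfies the conclusions of Theorem~\ref{thm:main}(a).
\item[(b)] For every $\sigma>1/\delta_d$, there is a piecewise analytic lattice with $|X_n|\leq\sigma N_n$ and $\Lambda_n\leq C$ for all large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (a), the density $\varrho$ is defined almost everywhere and $\int\varrho\,d\mu<1/\delta_d$. Hence \eqref{eq:hyp} holds somewhere, and Lemma~\ref{lem:analytic} gives hidden spaces.

For (b), fix $\sigma'$ with $1/\delta_d<\sigma'<\sigma$. Choose a closed ellipsoid $E$, centered at $0$, that has $|E|>1/\sigma'$ and disjoint integer translates. Near any point of the sphere, a suitable linear function of the tangent coordinate is an analytic chart $u$ with $E_x\subset\operatorname{int}E$ and $|E_x|>1/\sigma'$. Divide the orthant into finitely many open cells $Q$ with piecewise smooth boundaries, each having its closure in the domain of such a chart.

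Fix a large integer $m$. Then choose smoothly bounded compact sets $Q'\subset Q$ for which the sets $Q\setminus Q'$ have very small total measure. Let $X_n$ consist of the points of each $Q$ with $nu\in\Z^d$, the points of each $Q\setminus Q'$ with $mnu\in\Z^d$, and $O(n^{d-1})$ further points near the boundaries of the cells. We choose $m$ and these last points so that every point at distance at least $1/n$ from all the $Q'$ is within $1/(4n)$ of a node. This array is a piecewise analytic lattice, and $|X_n|\leq\sigma N_n$ by \eqref{eq:rho}.

Let $p\in\PP_n$ and $|p(x)|=\|p\|=1$. If $x$ is within $1/(4n)$ of a node, then $\max_{X_n}|p|\geq1/2$ by \eqref{eq:bern}. Otherwise $x$ is within $1/n$ of some $Q'$. Apply Lemma~\ref{lem:local} with a fixed $\zeta$ that is supported in $u(Q)$ and equals $1$ near $u(Q')$. Choose a Schwartz function $\psi$ with $\widehat\psi=1$ on $E$ and $\widehat\psi=0$ on the other translates of $E$. Poisson summation gives the sampling formula of \cite{PM},
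\[
F^0=\sum_{\alpha\in\Z^d}F^0(\alpha)\psi(\cdot-\alpha).
\]
Hence $1\leq\sup|F|\leq C\max_{X_n}|p|+o(1)$.
\end{proof}

The critical factor is $2\sqrt3/\pi\approx1.103$ on the triangle and $3\sqrt2/\pi\approx1.350$ on the tetrahedron. On the interval $\delta_1=1$, which is consistent with the success of Chebyshev nodes.

\subsection{Finite Smoothness}

Aliased frequencies can also be separated by very small displacements of the nodes. The next lemma adapts ideas from multicoset and universal sampling \cite{VB,OU,MM}. What we need from it is a polynomial dependence on the size of the displacement, with an exponent that does not deteriorate near the critical density.

Let $E$ be an ellipsoid that meets each coset of $\Z^d$ in at most $K$ points. For $0\leq j<K$, let $\Omega_j(E)\subset\R^d/\Z^d$ consist of the cosets that meet $E$ in more than $j$ points. These sets are Jordan measurable, and $\sum_j|\Omega_j(E)|=|E|$. Fix a unit vector $v$ with rationally independent coordinates, put $\theta=(m^{-1},\dots,m^{-d})$ for an integer $m$, and write $\{\cdot\}$ for the fractional part.

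\begin{lemma}\label{lem:flat}
Let $J_0,\dots,J_{K-1}\subset[0,1)$ be intervals with $|J_j|>|\Omega_j(E)|$. For every sufficiently large $m$, there is $C$ such that
\[
\|F\|_{L^2}^2\leq C\eps^{2-2K}\sum_{j=0}^{K-1}\ \sum_{\alpha\in\Z^d:\,\{\theta\cdot\alpha\}\in J_j}|F(\alpha+j\eps v)|^2
\]
for all small $\eps>0$ and all $F\in L^2(\R^d)$ with spectrum in $E$.
\end{lemma}

\begin{proof}
Let $S^2$ denote the double sum, and put $g_j(\alpha)=F(\alpha+j\eps v)$. The Fourier series of this sequence is
\begin{equation}\label{eq:series}
\widehat g_j(\xi)=\sum_{k\in\Z^d:\,\xi+k\in E}\widehat F(\xi+k)z_k^j,\qquad z_k=e^{2\pi i\eps v\cdot(\xi+k)}.
\end{equation}
Off $\Omega_j(E)$ there are at most $j$ terms. The recurrence with characteristic polynomial $\prod_k(z-z_k)$ then gives
\begin{equation}\label{eq:rec}
|\widehat g_j(\xi)|\leq2^j\sum_{i<j}|\widehat g_i(\xi)|,\qquad\xi\notin\Omega_j(E).
\end{equation}

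Let $L=m^d$. Writing $l$ in base $m$ shows that the multiples $l\theta$, $0\leq l<L$, form a subgroup of $\R^d/\Z^d$ with one point in each cube of the grid of side $1/m$. Each coset of this subgroup therefore has at most $(|\Omega_j(E)|+o(1))L$ points in $\Omega_j(E)$. For large $m$, this does not exceed the number of integers $s$ with $s/L\in J_j$. The restriction of $g_j$ to the set where $\{\theta\cdot\alpha\}=s/L$ has Fourier series
\[
\frac1L\sum_{l=0}^{L-1}e^{2\pi ils/L}\,\widehat g_j(\xi+l\theta).
\]
Since the integers $s$ are consecutive, the columns with $\xi+l\theta\in\Omega_j(E)$ form a scaled Vandermonde matrix of full column rank. Only finitely many such matrices occur. Solving for these values and integrating over $\xi$, we obtain
\[
\|\widehat g_j\|_{L^2}\leq CS+C\|\widehat g_j\|_{L^2(\Omega_j(E)^c)}.
\]
By \eqref{eq:rec} and induction, $\|\widehat g_j\|_{L^2}\leq CS$ for all $j<K$, with $C$ independent of $\eps$.

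Finally, the numbers $z_k$ in \eqref{eq:series} are at least $c\eps$ apart, and there are at most $K$ of them. Lagrange interpolation gives $|\widehat F(\xi+k)|\leq C\eps^{1-K}\sum_j|\widehat g_j(\xi)|$, and the result follows.
\end{proof}

\begin{theorem}\label{thm:converse}
There is a constant $C_d$ such that, for every integer $r\geq2$, some unisolvent array is a lattice of class $C^r$ near every interior point of $S_d$ and has $\Lambda_n\leq n^{C_dr}$ for large $n$. For every sequence $r_n\to\infty$, some unisolvent array is a lattice of every class $C^r$ near every interior point and has $\Lambda_n\leq n^{r_n}$ for large $n$.
\end{theorem}

\begin{proof}
Define $u^{(0)}=1$ and, in barycentric coordinates,
\begin{equation}\label{eq:equalarea}
u^{(d)}(\cos\varphi,\sin\varphi\,\omega')=\big(1-\tau,\tau u^{(d-1)}(\omega')\big),\qquad
\tau^d=\frac{\int_0^\varphi\sin^{d-1}s\,ds}{\int_0^{\pi/2}\sin^{d-1}s\,ds}.
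\end{equation}
This analytic diffeomorphism from the open orthant onto the open simplex carries $\mu$ to normalized volume. Its differential and inverse differential are bounded, because $\tau'(\varphi)$ and $\tau/\sin\varphi$ are bounded above and below.

Fix a small $\eta>0$, and let $u$ consist of the last $d$ coordinates of $(1+\eta)u^{(d)}$. By \eqref{eq:rho}, $|E_x|=(1+\eta)^{-d}<1$. All the $E_x$ and their slight enlargements lie in a ball depending only on $d$, so we can use a single $K=K(d)$. Define continuous functions $0=s_0<\dots<s_K=1$ by
\[
s_{j+1}(x)-s_j(x)=|\Omega_j(E_x)|+(1-|E_x|)/K.
\]
For each lattice point $x=u^{-1}(\alpha/n)$ at distance at least $\eta/2$ from the boundary, let $j(\alpha)$ be the index with $s_j(x)\leq\{\theta\cdot\alpha\}<s_{j+1}(x)$. Let $X_n'$ consist of the displaced points
\[
u^{-1}\big(\alpha/n+j(\alpha)n^{-r}v\big)
\]
together with a minimal $1/(4n)$-net of the $\eta$-neighborhood of the boundary. Then $|X_n'|\leq(1+C\eta)N_n$, where $C$ depends only on $d$.

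Each point at distance at least $\eta$ from the boundary has a neighborhood of radius less than $\eta/4$, an ellipsoid $E$, and intervals $J_j$ such that, throughout the neighborhood,
\[
E_x\subset\operatorname{int}E,\qquad J_j\subset[s_j(x),s_{j+1}(x)),\qquad |J_j|>|\Omega_j(E)|.
\]
By compactness, we can choose finitely many cutoffs, supported in such neighborhoods, so that one of them equals $1$ at each of these points. Fix $m$ so that Lemma~\ref{lem:flat} holds for all of them.

Let $p\in\PP_n$ with $\|p\|=1$. If $|p|$ attains its maximum within $\eta$ of the boundary, then $\max_{X_n'}|p|\geq1/2$. Otherwise we apply Lemma~\ref{lem:local}, and then Lemma~\ref{lem:flat} to $F^0$ with $\eps=n^{1-r}$. There are $O(n^d)$ samples of $F$ in the support of the cutoff, and all are taken at points of $X_n'$. Since $\sup|F^0|\leq C\|F^0\|_{L^2}$, we obtain
\[
1\leq C_{\eta,r}\,n^{(r-1)(K-1)+d/2}\max_{X_n'}|p|+o(1).
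\]

Following Calvi and Levenberg \cite{CL}, let $X_n$ be a subset of $N_n$ points of $X_n'$ that maximizes the modulus of the Vandermonde determinant. Its Lagrange polynomials are bounded by $1$ on $X_n'$, and so
\[
\Lambda_n\leq2C_{\eta,r}N_n\,n^{(r-1)(K-1)+d/2}.
\]
Now let $\eta=\eta_n$ tend to $0$ so slowly that these estimates remain valid and $C_{\eta,r}\leq n$. Then $\Lambda_n\leq n^{C_dr}$, only $o(n^d)$ points have been discarded, and the net eventually leaves every compact subset of the interior.

The displacements are produced by the map
\[
\Theta_n(y)=y+n^{-r}v\sum_\alpha j(\alpha)\beta(ny-\alpha),
\]
where $\beta$ is a fixed smooth function supported in $|y|<1/2$ with $\beta(0)=1$. These maps are bounded in $C^r$ independently of $\eta$, and they tend to the identity in $C^1$. Hence the array is of class $C^r$, with charts $\Theta_n^{-1}\circ u$. The last assertion follows by also letting $r$ tend to infinity sufficiently slowly.
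\end{proof}

\section{Explicit nodes}\label{sec:explicit}

We now return to arrays $X_n=\{x^n_\alpha\}_{|\alpha|=n}\subset S_d$ of distinct nodes indexed by the equispaced lattice, and we write points in barycentric coordinates. Such an array is an \emph{analytic warp} with limit $\Phi$ if $\Phi$ is an analytic map on the interior of $S_d$ and the following conditions hold.
\begin{enumerate}
\item[(W1)] Every interior point has a complex neighborhood on which $\Phi$ is the uniform limit of holomorphic maps $\Phi_n$, real at real points, with $x^n_\alpha=\Phi_n(\alpha/n)$ whenever $\alpha/n$ is in the neighborhood.
\item[(W2)] For some nonempty open set $U$, the map $\Phi:\Phi^{-1}(U)\to U$ is a diffeomorphism.
\end{enumerate}
By the rank theorem, (W2) holds whenever $\Phi$ is injective. Nothing is assumed about the boundary nodes. The inverse of \eqref{eq:equalarea} gives an analytic warp with exactly the equilibrium distribution.

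\begin{corollary}\label{cor:warp}
For $d\geq2$, every analytic warp satisfies the conclusions of Theorem~\ref{thm:main}(a). If it is unisolvent, it also satisfies the conclusion of Theorem~\ref{thm:runge}.
\end{corollary}

\begin{proof}
Take a small ball with closure in $U$. By the inverse function theorem, the local inverses $u_n$ of $\Phi_n$ converge on a complex neighborhood of the ball. By (W1) and (W2), any other index whose node falls in the ball has $\alpha/n$ within $o(1)$ of the boundary, and there are $o(n^d)$ such indices. Hence the array is an analytic lattice on the ball.

The Jacobian of $\Phi$ is analytic and not identically zero, so it is nonzero almost everywhere. A compact set of almost full volume can thus be covered by finitely many balls on which the $\Phi_n$ are uniformly bi-Lipschitz. This shows that the array is uncrowded.
\end{proof}

The standard families are built from the Gauss--Lobatto--Legendre nodes $0=x_{m,0}<\dots<x_{m,m}=1$. We need to know that these are analytic in both indices.

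\begin{lemma}\label{lem:gll}
Let $D$ be a compact subset of the strip $0<\operatorname{Re}s<1$. There is a holomorphic function $x(m,j)$, defined for large $|m|$, $|\arg m|<\pi/4$, and $j/m$ near $D$, that is real at real arguments, equals $x_{m,j}$ at integers, and satisfies
\[
x(m,j)=\sin^2\frac{\pi j}{2m}+O(1/|m|).
\]
\end{lemma}

\begin{proof}
Stieltjes' formula for the Legendre polynomial $L_m$ \cite[\S4.8]{Szego} is
\[
L_m(\cos\vartheta)=\frac2\pi\operatorname{Im}\Big(e^{i(m+1)\vartheta}\int_0^1\frac{s^m\,ds}{\sqrt{1-s}\sqrt{1-se^{2i\vartheta}}}\Big),\qquad0<\vartheta<\pi.
\]
The interior nodes are the values of $\sin^2(\vartheta/2)$ at the zeros of $(L_{m-1}-L_{m+1})(\cos\vartheta)$. With $\mathrm B$ the beta function, define
\[
G_\pm(m,\vartheta)=\frac1{\mathrm B(m,\frac12)}\int_0^1\frac{s^{m-1}}{\sqrt{1-s}}\,\frac{1-s^2e^{\pm2i\vartheta}}{\sqrt{1-se^{\pm2i\vartheta}}\sqrt{1-e^{\pm2i\vartheta}}}\,ds.
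\]
These functions are holomorphic for $|\arg m|<\pi/4$ and $0<\operatorname{Re}\vartheta<\pi$. The last fraction is $1+O(1-s)$, so $G_\pm=1+O(1/|m|)$ locally uniformly in $\vartheta$. For real $\vartheta$, the argument of $\sqrt{1-e^{2i\vartheta}}$ is $\vartheta/2-\pi/4$. The zeros therefore satisfy
\begin{equation}\label{eq:phase}
\Big(m+\frac12\Big)\vartheta-\frac\pi4+\frac1{2i}\log\frac{G_+}{G_-}=\pi j,\qquad j\in\Z.
\end{equation}
By Bruns' inequalities \cite[\S6.21]{Szego}, the $j$th zero of $L_m(\cos\vartheta)$ has $j-\frac12<(m+\frac12)\vartheta/\pi<j$. The Lobatto nodes interlace these zeros, so the integer in \eqref{eq:phase} is the index of the node. For complex $(m,j)$, Rouch\'e's theorem shows that \eqref{eq:phase} has exactly one root in a fixed small disc about $\pi j/m$. This root is holomorphic in $(m,j)$, is real at real arguments, and equals $\pi j/m+O(1/|m|)$.
\end{proof}

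\paragraph{Blyth--Luo--Pozrikidis and Waldron nodes}
The interior nodes of \cite{BP,LP} have coordinates
\[
\bfb_i=x_{n,\alpha_i}+\frac1{d+1}\Big(1-\sum_jx_{n,\alpha_j}\Big).
\]
The Waldron nodes with the cosine weight \cite{BMW} use $\sin^2(\pi\alpha_i/2n)$ in place of $x_{n,\alpha_i}$. Condition (W1) follows from Lemma~\ref{lem:gll}. The common limit is injective, since for $\lambda\neq\lambda'$,
\[
(\Phi(\lambda)-\Phi(\lambda'))\cdot(\lambda-\lambda')=\sum_i\Big(\sin^2\frac{\pi\lambda_i}2-\sin^2\frac{\pi\lambda_i'}2\Big)(\lambda_i-\lambda_i')>0.
\]

\paragraph{Recursive nodes}
The node of index $\alpha$ in \cite{Isaac} is a weighted average of the facet nodes obtained by deleting one entry $\alpha_i$, with weights $x_{|\alpha|,|\alpha|-\alpha_i}$. Lemma~\ref{lem:gll} gives (W1), with limit defined by $\Phi^{(0)}=1$ and
\[
\Phi^{(d)}(\lambda)=\frac{\sum_i\cos^2(\pi\lambda_i/2)\,\Phi^{(d-1)}\big(\lambda_{\setminus i}/(1-\lambda_i)\big)_{+i}}{\sum_i\cos^2(\pi\lambda_i/2)}.
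\]
Here $\setminus i$ deletes the $i$th entry and $+i$ inserts a zero there. By induction, $\Phi^{(d)}$ is continuous on $S_d$, preserves the relative interior of every face, and restricts to $\Phi^{(d-1)}$ on each facet.

We prove (W2) by induction, the case $d=1$ being clear. By the inductive hypothesis, the relative interior of the facet $\lambda_d=0$ contains a regular point $\lambda^*$ of $\Phi^{(d-1)}$ that is the only preimage of its image. By compactness, points near $\Phi^{(d)}(\lambda^*)$ have preimages only near $\lambda^*$. The recursion shows that $\Phi^{(d)}$ is analytic across the facet at $\lambda^*$ and that its last coordinate is $\lambda_d^2g(\lambda)$, with $g$ analytic and positive. Thus $(\Phi^{(d)}_1,\dots,\Phi^{(d)}_{d-1},\lambda_d\sqrt g)$ is a local diffeomorphism at $\lambda^*$. Restricting to $\lambda_d>0$ gives (W2).

\paragraph{Warp-and-blend nodes}
On the triangle, the nodes of \cite{War} are the images of $\lambda=\alpha/n$ under
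\[
\bfb_i=\lambda_i+\sum_{j\neq i}\frac{2\lambda_i\lambda_j(1+a_n^2\lambda_k^2)}{1-(\lambda_i-\lambda_j)^2}\,w_n(\lambda_i-\lambda_j),
\]
where $k$ is the third index and $a_n$ is a blending parameter. The polynomial $w_n$ of degree at most $n$ takes the value $2x_{n,j}-1-s_j$ at $s_j=2j/n-1$. We assume that $a_n$ converges and that the nodes are distinct and lie in the triangle.

By Lemma~\ref{lem:gll}, the data away from $\pm1$ are values of holomorphic functions $g_n$ that converge to $w(s)=\sin(\pi s/2)-s$ locally uniformly in $|\operatorname{Re}s|<1$. The potential $G(z)=\frac12\int_{-1}^1\log|z-s|\,ds$ is even, is strictly increasing on $[0,1]$, and increases with $|\operatorname{Im}z|$. Fix $0<b<b'<1$. Take the rectangle with horizontal sides $\operatorname{Im}z=\pm2$ and vertical sides passing midway between the nodes nearest to $\pm b'$. By Hermite's formula, $w_n(z)-g_n(z)$ is an integral over its boundary plus the Lagrange terms of the nodes outside it. On that boundary and at those nodes, $G\geq G(b')-o(1)$. Stirling's formula therefore bounds both contributions by
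\[
\exp\big(n(G(z)-G(b')+o(1))\big).
\]
Hence $w_n\to w$ on a complex neighborhood of $[-b,b]$, which proves (W1).

Since $w(s)$ has the sign of $s$, the limit satisfies $\max_i\Phi_i(\lambda)\geq\max_i\lambda_i$. Points near the centroid thus have preimages only near the centroid. The differential there is a positive multiple of the identity, and (W2) follows.

\begin{corollary}
The conclusions of Corollary~\ref{cor:warp} hold for the Blyth--Luo--Pozrikidis nodes, the cosine Waldron nodes, and the recursive Lobatto nodes when $d\geq2$. Under the assumptions above, they also hold for the warp-and-blend nodes on the triangle.
\end{corollary}

\paragraph{Layered nodes}
The factorization in \cite{AK} and the algorithm of Ainsworth and S\'anchez \cite{AS} exploit the division of the nodes into hyperplane layers. If the layers are parallel and keep their equispaced order, then density alone rules out stability, with no smoothness assumption.

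\begin{theorem}
Let $d\geq2$. Suppose that $X_n$ consists of $\binom{k+d-1}{d-1}$ points on the hyperplane $1-\bfb_0=t_{n,k}$ for each $0\leq k\leq n$, where $t_{n,0}<\dots<t_{n,n}$. Then $\Lambda_n\geq e^{cn}$ for large $n$.
\end{theorem}

\begin{proof}
Otherwise $\Lambda_n^{1/n}\to1$ along a subsequence. Considering polynomials in $\bfb_0$ alone, we see that the same holds for the nodes $t_{n,k}$ on $[0,1]$. By Lemma~\ref{lem:density} in dimension one, the angles $\arcsin\sqrt{t_{n,k}}$ become uniformly distributed in $[0,\pi/2]$. The proportion of $X_n$ with $1-\bfb_0\leq\sin^2\varphi$ then tends to $(2\varphi/\pi)^d$. By Lemma~\ref{lem:density} in dimension $d$, it tends to the quantity $\tau^d$ in \eqref{eq:equalarea}. These two functions of $\varphi$ differ when $d\geq2$.
\end{proof}

\section{Conclusion}

We have shown that on simplices of dimension at least two, the Runge phenomenon survives every analytic warp of the equispaced lattice. For piecewise analytic lattices, the oversampling needed to restore stability is determined by the lattice sphere-packing density. For deformations of class $C^r$ with few vacancies, the best exponent of growth is comparable to $r$.

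These results are asymptotic. We have not computed the exponential rates, and the theorems do not conflict with the good behavior of the explicit families at moderate degree. It remains to determine those rates, to find the exact exponent for class $C^r$, and to decide whether the vacancies and the boundary layer in Theorem~\ref{thm:converse} can be avoided.

\end{document}
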